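\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\avg}{avg}

\title{Trust-Region Algorithms That Are Universal in the Norm,\\ and the Exact Price of This Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal second-order methods adapt to the H\"older exponent $\nu$ of the Hessian and to its H\"older constant, but they must be told the norm in which these are measured. We determine the dimension-free complexity of convex minimization when the norm is unknown as well. For an unknown inner product, it is $\Theta(\varepsilon^{-2/\nu})$. For Lipschitz Hessians this is $\Theta(\varepsilon^{-2})$, compared with $\mathcal O(\varepsilon^{-2/7})$ when the inner product is known. For an unknown $q$-uniformly convex norm, it is $\Theta(\varepsilon^{-q/(2+\nu-q)})$ if $q<2+\nu$, and no dimension-free bound exists otherwise. The lower bounds hold for all randomized methods, even with exact line searches. They are attained by the basic ratio-test trust-region method, with the trust region measured by the Hessian at the position of an auxiliary random walk. This method is affine invariant and knows neither the norm nor the smoothness parameters. The loss is confined to an initial phase: as $\varepsilon\downarrow0$ with the initial gap fixed, an accelerated variant attains the Euclidean rate $\mathcal O(\varepsilon^{-2/(4+3\nu)})$ with dimension-free constants. For inner products it can be made deterministic. In the nonconvex regime, we show that no descent method is universal in the norm.
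\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
 f_\star:=\min_{x\in\mathbb R^n}f(x),\tag{P}
\end{equation}
where $f$ is convex and its Hessian is $\nu$-H\"older continuous with constant $L_\nu$. Let $F_0=f(x_0)-f_\star$, let $D$ be the radius of the initial sublevel set, and put
\[
 V=F_0+L_\nu D^{2+\nu}.
\]
Sirotenko \cite{Sir} recently proved that the basic trust-region method finds an $\varepsilon$-approximate minimizer in $\mathcal O((V/\varepsilon)^{1/(1+\nu)})$ iterations, without knowing $\nu$ or $L_\nu$.

This bound still depends on one piece of prior knowledge. Both $L_\nu$ and $D$ are measured in the norm that defines the trust region. A linear change of variables has no effect on Newton's method, but it can make $V$ arbitrarily large. We call a method \emph{universal in the norm} if it receives no norm as input and satisfies a dimension-free bound in terms of $V$ and $\varepsilon$ for every norm of a given class. The bound then holds in particular for the norm of that class which suits $f$ best. This paper shows that a simple trust-region method has this property, and determines its exact cost.

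\paragraph{Related literature}
The choice of the trust-region norm is a classical practical question; see \cite{More,CGT}. The recent complexity bounds for adaptive metrics in \cite{Hu} depend on a cap on the condition number of the metric.

Regularized Newton methods \cite{NP,GN17,DMN} work in a prescribed norm, and so do their accelerated versions. In a known Euclidean norm the optimal exponent is $2/(4+3\nu)$; see \cite{MS,CHJJS} for upper bounds and \cite{ASS,GN20} for lower bounds.

Newton's method with a line search needs no norm, but it can fail to converge to a solution \cite{JT}. Its global guarantees rest on assumptions that tie the variation of the Hessian to the Hessian itself. Examples are self-concordance \cite{NN,DvN}, Hessian stability \cite{KSJ}, and H\"older continuity in the local Hessian norms \cite{HKP,HAT}. None of these follows from a bound on $V$. The affine-invariant methods of \cite{dGJ,DoN} take their geometry from a bounded feasible set, which is part of the input.

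Our main tool comes from the geometry of Banach spaces. Kurzweil \cite{Kur} found that high smoothness and the growth of a function restrict the underlying norm; see \cite[Chapter~V]{DGZ} for the resulting theory. Pisier \cite{Pis} related uniform convexity to martingale inequalities. We use these two ideas algorithmically.

\paragraph{Literature gap}
The works above leave open how much the knowledge of the norm is worth under the standard assumptions of a H\"older Hessian and a bounded sublevel set. We know of no published result that determines the complexity of affine-invariant methods on this class, or the norms to which such methods can adapt.

\paragraph{Contributions}
First, we determine this complexity up to constant factors. For an unknown $q$-uniformly convex norm it is
\begin{equation}\label{eq:main}
 \Theta\bigl((V/\varepsilon)^{q/(2+\nu-q)}\bigr)\qquad\text{if }2\le q<2+\nu,
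\end{equation}
and it is unbounded if $q\ge2+\nu$ (Corollary~\ref{cor:exact}). Inner products correspond to $q=2$. One affine-invariant method attains \eqref{eq:main} for all $q$ and $\nu$. It uses the usual quadratic model, ratio test and radius update.

Second, we show that the price is paid only initially. Let $P=V/F_0$. For every inner product, the same method recovers the rate $\mathcal O(\varepsilon^{-1/(1+\nu)})$ once it runs for at least a multiple of $P^{2/\nu}$ iterations (Theorem~\ref{thm:basic}). An accelerated variant attains $\mathcal O(\varepsilon^{-2/(4+3\nu)})$. It also matches the bound of \cite{Sir} in the best inner product, up to an absolute factor and an additive term independent of $\varepsilon$ (Theorem~\ref{thm:acc}). For inner products, randomness can be removed (Proposition~\ref{prop:det}).

Third, we show that the nonconvex bound of \cite{Sir} has no norm-free analogue for descent methods (Theorem~\ref{thm:lower}). Table~\ref{tab} summarizes the results.

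\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Regime & Norm & Dimension-free complexity & Source\\
\midrule
Convex & known, Euclidean & $\mathcal O((V/\varepsilon)^{1/(1+\nu)})$, basic trust region & \cite{Sir}\\
Convex & known, Euclidean & $\mathcal O((V/\varepsilon)^{2/(4+3\nu)})$, accelerated & \cite{CHJJS}\\
\midrule
Convex & unknown inner product, $\nu>0$ & $\Theta((V/\varepsilon)^{2/\nu})$ & Corollary~\ref{cor:exact}\\
Convex & unknown, $q<2+\nu$ & $\Theta((V/\varepsilon)^{q/(2+\nu-q)})$ & Corollary~\ref{cor:exact}\\
Convex & unknown, $q\ge2+\nu$ & unbounded & Corollary~\ref{cor:exact}\\
Convex, $P$ fixed & unknown, $q<2+\nu$ & $\mathcal O((V/\varepsilon)^{2/(4+3\nu)})$ & Theorem~\ref{thm:acc}\\
Nonconvex & unknown inner product & unbounded for descent methods & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Complexity with and without knowledge of the norm.}\label{tab}
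\end{table}

\paragraph{Limitations}
We assume positive definite Hessians, although no lower bound on their eigenvalues is needed. We count a line search as one query, in both the upper and the lower bounds; see Remark~\ref{rem:search} for the number of function values. We do not claim that the additive term in Theorem~\ref{thm:acc} or the cost of derandomization is optimal. The numerical constants are large and have not been optimized.

\section{Algorithmic framework}

For a positive definite matrix $W$, write $\|h\|_W=\langle Wh,h\rangle^{1/2}$ and $\|g\|_W^*=\langle g,W^{-1}g\rangle^{1/2}$. The quadratic and linear models at a point $y$ are
\[
 m_y(s)=f(y)+\langle\nabla f(y),s\rangle+\tfrac12\langle\nabla^2f(y)s,s\rangle,
 \qquad
 \ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle .
\]
We also use the symmetric second difference
\[
 J(z,w)=\tfrac12\bigl(f(z+w)+f(z-w)\bigr)-f(z).
\]

Besides the iterate $x_k$, the method maintains a point $z_k$, the \emph{walker}, whose Hessian shapes the trust region. A \emph{trial routine} receives $(x,W,\Delta)$. It returns a trial point $x^+$, a predicted decrease $p>0$, and two vectors $h_1,h_2$, called \emph{probes}. The walker then moves randomly along a probe.

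\begin{algorithm}[Trust-region method with a walking norm]\label{alg}
The input is a point $x_0$, a scale $\Phi>0$ for function values, and a horizon $K$. Set $z_0=x_0$, $\Delta_0=\sqrt\Phi$ and $b=\Phi/K$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Set $W_k=\nabla^2f(z_k)$. Call the trial routine at $(x_k,W_k,\Delta_k)$ to obtain $x_k^+,p_k,h_{k,1},h_{k,2}$.
\item If $(f(x_k)-f(x_k^+))/p_k\ge\frac12$, the iteration is \emph{successful}: set $x_{k+1}=x_k^+$ and $\Delta_{k+1}=2\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.
\item For $i=1,2$, start from $w_{k,i}=\sqrt b\,h_{k,i}/\|h_{k,i}\|_{W_k}$ and halve this vector until $J(z_k,w_{k,i})\le b$. If $h_{k,i}=0$, set $w_{k,i}=0$.
\item Choose $z_{k+1}$ uniformly among the four points $z_k\pm w_{k,1}$, $z_k\pm w_{k,2}$.
\end{enumerate}
\end{algorithm}

If any computed gradient vanishes, the method returns that minimizer. We disregard this case below.

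\paragraph{Two variants of Algorithm~\ref{alg}.}
A \emph{ball step} from $y$ with radius $r$ computes
\begin{equation}\label{eq:ball}
 s=\operatorname*{arg\,min}_{\|s'\|_W\le r}m_y(s'),\qquad y^+=y+s,\qquad
 g=\nabla f(y^+),\qquad e=g-\nabla m_y(s).
\end{equation}

\paragraph{Variant I: Basic trust-region step.}
Take a ball step from $x$ with radius $\Delta$. Return $x^+=x+s$, $p=m_x(0)-m_x(s)$ and $h_1=h_2=s$.

\paragraph{Variant II: Accelerated trust-region step.}
This variant has an effort parameter $N\in\{1,2,4,\dots\}$. For $j=0,\dots,4\log_2N$, put
\[
 M_j=\lceil2^{j/4}\rceil,\qquad \tau_j=\Delta/\sqrt{M_j},\qquad r_j=\tau_j/M_j .
\]
In phase $0$, take a ball step from $x$ with radius $r_0=\Delta$, and set $u=x+s$ and $\underline f=\ell_u(x)-\Delta\|g\|_W^*$. In phase $j\ge1$, set $G=\max\{0,f(u)-\underline f\}$ and $v=x$, and repeat the following.
\begin{itemize}
\item Take a ball step from $y=(1-1/M_j)u+v/M_j$ with radius $r_j$.
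\item If $f(y^+)\le f(u)-G/(2M_j)$, make a \emph{descent step}: replace $u$ by $y^+$.
\item Otherwise make a \emph{cut step}: record $l=\ell_{y^+}(v)-\tau_j\|g\|_W^*$, and replace $v$ by $v-\tau_jW^{-1}g/\|g\|_W^*$.
\end{itemize}
The phase ends after $M_j$ descent steps or $M_j$ cut steps. In the second case, replace $\underline f$ by the smallest $l$ recorded in the phase, if that is larger than $\underline f$.

After the last phase, return $x^+=u$ and $p=f(x)-\underline f$. The probes are $h_1=s$ and $h_2=W^{-1}e$, taken from the ball step with the largest value of $\|e\|_W^*/r_j^2$ over all phases.

\medskip
Every operation in both variants is invariant under invertible affine changes of variables.

\section{Assumptions and preliminaries}

\subsection{Standing assumptions}

Let $q\ge2$ and $\kappa\ge1$. A norm is \emph{$(q,\kappa)$-convex} if
\begin{equation}\label{eq:uc}
 \tfrac12\bigl(\|x+y\|^q+\|x-y\|^q\bigr)\ge\|x\|^q+\kappa^{-q}\|y\|^q\qquad\text{for all }x,y .
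\end{equation}
Every inner-product norm is $(2,1)$-convex. The $\ell_r$ and Schatten-$r$ norms are $(r,1)$-convex for $r\ge2$, and $(2,(r-1)^{-1/2})$-convex for $1<r\le2$ \cite{BCL}. By the power-mean inequality, a $(q,\kappa)$-convex norm is $(q',\kappa)$-convex for every $q'\ge q$.

The symbol $\|\cdot\|$ always denotes the norm in the following assumption. The algorithm does not know it.

\begin{assumption}\label{ass}
The function $f\in C^2(\mathbb R^n)$ has positive definite Hessians and a minimizer $x_\star$. There are a $(q,\kappa)$-convex norm and numbers $\nu\in[0,1]$, $L_\nu,D>0$ and $E\ge F_0$ such that:
\begin{itemize}
\item[A1)] $|\langle(\nabla^2f(x)-\nabla^2f(y))h,h'\rangle|\le L_\nu\|x-y\|^\nu\|h\|\|h'\|$ for all $x,y,h,h'$;
\item[A2)] $\|x-x_\star\|\le D$ whenever $f(x)-f_\star\le E$.
\end{itemize}
\end{assumption}

The usual choice is $E=F_0$. In the analysis of Algorithm~\ref{alg} we take $E\ge\Phi$, assume $q<2+\nu$, and put
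\begin{equation}\label{eq:const}
\begin{gathered}
 F_k=f(x_k)-f_\star,\qquad V=E+L_\nu D^{2+\nu},\qquad P=V/\Phi,\qquad \alpha=\frac1{1+\nu},\qquad\sigma=\frac{4+3\nu}2,\\
 K_0=\bigl((800\kappa)^{2+\nu}P\bigr)^{q/(2+\nu-q)},\qquad R=\sqrt{17V},\qquad
 \chi=1700\,\kappa\,K^{1/2-1/q}\sqrt P .
\end{gathered}
\end{equation}
Note that $P\ge1$, $\chi\ge1$ and $K_0\ge800^4P^2$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Model approximation}

Taylor's formula and A1) give
\begin{equation}\label{eq:taylor}
 |f(y+s)-m_y(s)|\le\tfrac12L_\nu\|s\|^{2+\nu},\qquad
 |\langle\nabla f(y+s)-\nabla m_y(s),h\rangle|\le L_\nu\|s\|^{1+\nu}\|h\| .
\end{equation}
Convexity along the segment from $x_\star$ to $x$ and A2) give
\begin{equation}\label{eq:growth}
 \|x-x_\star\|\le D\max\{1,(f(x)-f_\star)/E\}\qquad\text{for all }x .
\end{equation}

\subsection{The complexity model}

A \emph{query} specifies a line in $\mathbb R^n$ and returns $f$, $\nabla f$ and $\nabla^2f$ at all of its points. A \emph{method} is any deterministic or randomized rule that makes queries and then outputs a point. It may know all the numbers in Assumption~\ref{ass}, but not the norm. This model covers every line search, and its generosity strengthens the lower bounds.

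Our algorithms use much less. An iteration of Variant~I needs one gradient, two Hessians and one backtracking search on function values. An iteration of Variant~II needs at most $1+2\sum_{j\ge1}M_j\le27N$ ball steps and two such searches. The two variants therefore make $\mathcal O(K)$ and $\mathcal O(KN)$ queries.

\begin{remark}\label{rem:search}
By \eqref{eq:taylor},
\begin{equation}\label{eq:J}
 J(z_k,w)\le\tfrac12\|w\|_{W_k}^2+\tfrac12L_\nu\|w\|^{2+\nu}.
\end{equation}
Hence the search in Step~3 stops at the latest when $L_\nu\|w\|^{2+\nu}\le b$. If $\|h\|_{W_k}^2=\mu\|h\|^2$ for the probe $h$, this takes at most $1+\max\{0,\log_2((b/\mu)^{1/2}(L_\nu/b)^{1/(2+\nu)})\}$ halvings. Near-singularity of the Hessian affects only this count.
\end{remark}

\section{A complexity mechanism that is universal in the norm}

\subsection{The walker finds a usable norm}

The Hessian at a given point may be almost zero along a direction that is long in the unknown norm. Along such a direction, the walker takes a long step at little cost in function value. Long steps with random signs accumulate, by \eqref{eq:uc}. Too many of them would take the walker far from $x_\star$ while its function value stays small, which \eqref{eq:growth} forbids. The next lemma makes this precise. It holds however the probes are chosen.

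\begin{lemma}[Walker lemma]\label{lem:walk}
Let Assumption~\ref{ass} hold and let $K\ge K_0$. With probability at least $3/4$, both of the following statements are true.
\begin{itemize}
\item[(i)] $\|x_k-x_\star\|_{W_k}\le R$ for every $k<K$.
\item[(ii)] All but at most $K/8$ iterations are \emph{regular}, meaning that $\|h_{k,i}\|\le(\chi D/R)\|h_{k,i}\|_{W_k}$ for $i=1,2$.
\end{itemize}
\end{lemma}

\begin{proof}
By Steps~3 and~4, the conditional expectation of $f(z_{k+1})$ is at most $f(z_k)+b$. Thus $f(z_k)-f_\star+(K-k)b$ is a nonnegative supermartingale with initial value $F_0+\Phi\le2E$. By the maximal inequality, with probability at least $7/8$,
\begin{equation}\label{eq:ev1}
 f(z_k)-f_\star\le16E\qquad\text{for all }k\le K .
\end{equation}

Let $T$ be the first index at which the inequality in \eqref{eq:ev1} fails, and let $T=K$ if there is none. For $k<T$, the bounds $J(z_k,w_{k,i})\le b$ and $f\ge f_\star$ give
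\[
 f(z_k\pm w_{k,i})-f_\star\le2(16E+b)\le34E .
\]
Hence $\|z_T-x_\star\|\le34D$ always, by \eqref{eq:growth}. Put $\omega_k=\max_i\|w_{k,i}\|$. By \eqref{eq:uc}, the conditional expectation of $\|z_{k+1}-x_\star\|^q$ is at least $\|z_k-x_\star\|^q+\frac12(\omega_k/\kappa)^q$. Optional stopping yields $\mathbb E\sum_{k<T}\omega_k^q\le2(34\kappa D)^q$. By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:ev2}
 \sum_{k<T}\omega_k^q\le16(34\kappa D)^q .
\end{equation}
Assume from now on that \eqref{eq:ev1} and \eqref{eq:ev2} both hold. Then $T=K$.

(i) The values $f(x_k)$ are nonincreasing, so $d=x_k-x_\star$ satisfies $\|d\|\le D$. By Taylor's formula, $2F_k=\langle\nabla^2f(y)d,d\rangle$ for some $y\in[x_\star,x_k]$. By \eqref{eq:growth} and \eqref{eq:ev1}, $\|z_k-y\|\le17D$. Thus A1) gives
\[
 \|d\|_{W_k}^2\le2F_k+L_\nu(17D)^\nu D^2\le17V .
\]

(ii) Put $\eta=400\kappa DK^{-1/q}$. By \eqref{eq:ev2}, at most $16(34/400)^qK\le K/8$ indices have $\omega_k>\eta$. Consider any other index and a nonzero probe $h$, with resulting step $w$. The condition $K\ge K_0$ implies $L_\nu(2\eta)^{2+\nu}\le b$. If $w$ had been obtained by at least one halving, then $\|2w\|_{W_k}^2\le b$, and \eqref{eq:J} would give $J(z_k,2w)\le b$. The search would then have stopped earlier. So no halving occurred, $\|w\|_{W_k}=\sqrt b$, and
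\[
 \frac{\|h\|}{\|h\|_{W_k}}\le\frac\eta{\sqrt b}
 =\frac{400\kappa DK^{1/2-1/q}}{\sqrt\Phi}\le\frac{\chi D}R .\qedhere
\]
\end{proof}

\subsection{Main theorem}

We say that a trial routine has \emph{gain} $\Gamma\ge1$ if its output always satisfies the following two conditions.
\begin{itemize}
\item[(T1)] For every $t\in[0,1]$ with $t\|x_\star-x\|_W\le\Delta$,
\[
 p\ge t(f(x)-f_\star)-\Gamma^{-1}L_\nu\|t(x_\star-x)\|^{2+\nu}.
\]
\item[(T2)] If $\|h_i\|\le\theta\|h_i\|_W$ for both probes, then
\[
 p-(f(x)-f(x^+))\le25\,\Gamma^{-1}L_\nu(\theta\Delta)^{2+\nu}.
\]
\end{itemize}
Condition (T1) is a form of the function-gap estimate of \cite{Sir}. Condition (T2) needs $W$ to dominate the unknown norm only along the two probes.

\begin{theorem}[Abstract complexity theorem]\label{thm:abstract}
Let Assumption~\ref{ass} hold, let the trial routine have gain $\Gamma$, and let $K\ge K_0$. Put $B=100V\chi^{2+\nu}/\Gamma$. With probability at least $3/4$,
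\begin{equation}\label{eq:abstract}
 F_K\le\max\bigl\{e^{-K/64}F_0,\ B\,(200/K)^{1+\nu}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
We show that statements (i) and (ii) of Lemma~\ref{lem:walk} imply \eqref{eq:abstract}. Put $t_k=\min\{1,(F_k/B)^\alpha\}$. This sequence is nonincreasing.

\emph{Step 1: regular iterations with small radii are successful.}
Let $t=\min\{t_k,\Delta_k/R\}$. Then $Bt^{1+\nu}\le F_k$. By (i), condition (T1) applies and gives
\begin{equation}\label{eq:pred}
 p_k\ge tF_k-Vt^{2+\nu}/\Gamma\ge\tfrac12tF_k .
\end{equation}
Suppose that iteration $k$ is regular and $\Delta_k\le Rt_k$, so that $t=\Delta_k/R$. By (T2),
\[
 p_k-(f(x_k)-f(x_k^+))\le25V(\chi t)^{2+\nu}/\Gamma=\tfrac14Bt^{2+\nu}\le\tfrac14tF_k\le\tfrac12p_k .
\]
Hence the iteration is successful.

\emph{Step 2: many successful iterations have large radii.}
Call a successful iteration \emph{large} if $\Delta_k\ge Rt_k/2$, and \emph{small} otherwise. Let $S_1$, $S_0$ and $U$ be the numbers of large, small and unsuccessful iterations. Define
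\[
 \pi_k=\max\bigl\{0,\lceil\log_2(Rt_k/(2\Delta_k))\rceil\bigr\}.
\]
A small iteration decreases $\pi_k$ by at least one. A large iteration gives $\pi_{k+1}=0$. So does a regular unsuccessful iteration, because there $\Delta_k>Rt_k$ by Step~1. Any other iteration is irregular and increases $\pi_k$ by at most one. Moreover, $\pi_0\le\log_2\sqrt{17P}\le K/8$. By (ii),
\[
 S_0+\pi_K\le K/4 .
\]
Since $R\ge2\Delta_0$, we also have $2^{S_0+S_1-U}=\Delta_K/\Delta_0\ge2^{-\pi_K}t_K$. Therefore
\[
 K=S_0+S_1+U\le2S_1+2S_0+\pi_K+\log_2(1/t_K),
\]
and it follows that
\begin{equation}\label{eq:count}
 K\le4S_1+2\log_2(1/t_K).
\end{equation}

\emph{Step 3: conclusion.}
Suppose that \eqref{eq:abstract} fails. Then $F_K>e^{-K/64}F_0$ and $(B/F_K)^\alpha<K/200$. By \eqref{eq:pred}, every large iteration satisfies $F_{k+1}\le(1-t_k/8)F_k$. Thus at most $8\log(F_0/F_K)<K/8$ large iterations have $t_k=1$. A large iteration with $t_k<1$ satisfies
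\[
 (B/F_{k+1})^\alpha\ge t_k^{-1}(1+\alpha t_k/8)\ge(B/F_k)^\alpha+\tfrac1{16},
\]
so there are fewer than $16K/200$ of these. Finally, $\log_2(1/t_K)\le(B/F_K)^\alpha<K/200$. Now \eqref{eq:count} gives $K<0.83K$, a contradiction.
\end{proof}

\subsection{Removing the randomness}

\begin{proposition}[Deterministic version]\label{prop:det}
There is a deterministic, affine-invariant version of Algorithm~\ref{alg} that makes $\mathcal O(K^3)$ additional queries and satisfies \eqref{eq:abstract} whenever Assumption~\ref{ass} holds for an inner-product norm and $K\ge K_0$, with $q=2$ and $\kappa=1$.
\end{proposition}

\begin{proof}
There are $2K$ four-wise independent uniform signs on a uniform probability space $\Omega$ with $\mathcal O(K^2)$ points \cite{ABI}. Keep one walker $z(\omega)$ for each $\omega\in\Omega$, all starting at $x_0$. Replace $W_k$ and $J(z_k,w)$ by their averages over $\Omega$. Inequality \eqref{eq:J} remains valid.

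Assign an unused sign variable $\xi_{k,i}$ to each $w_{k,i}$. The mean of the two numbers $\avg f(z_k\pm\xi_{k,i}w_{k,i})$ is at most $\avg f(z_k)+b$. After replacing $\xi_{k,i}$ by $-\xi_{k,i}$ if necessary, we therefore have $\avg f(z_k+\xi_{k,i}w_{k,i})\le\avg f(z_k)+b$. Such replacements preserve four-wise independence. Set
\[
 z_{k+1}=z_k+\tfrac12(\xi_{k,1}w_{k,1}+\xi_{k,2}w_{k,2}).
\]
By convexity, $\avg f(z_k)-f_\star\le2E$ for all $k\le K$. Hence $\avg\|z_k-x_\star\|\le3D$ by \eqref{eq:growth}. Statement (i) of Lemma~\ref{lem:walk} follows as before, using Jensen's inequality for the power $\nu$.

Let $X=\|z_K-x_0\|$. The steps $w_{k,i}$ do not depend on $\omega$. Expanding the inner products and using four-wise independence gives
\[
 \avg X^2=\tfrac14\sum_{k,i}\|w_{k,i}\|^2,\qquad \avg X^4\le3(\avg X^2)^2 .
\]
H\"older's inequality then yields $\avg X^2\le3(\avg X)^2\le48D^2$. So $\sum_{k,i}\|w_{k,i}\|^2\le192D^2$, which is stronger than \eqref{eq:ev2}. Statement (ii) follows as before, and the proof of Theorem~\ref{thm:abstract} applies.
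\end{proof}

\section{Analysis of the basic trust-region step}

\begin{lemma}\label{lem:gain1}
Variant~I has gain $\Gamma=1$.
\end{lemma}

\begin{proof}
The step $\hat s=t(x_\star-x)$ in (T1) is feasible, so $p\ge f(x)-m_x(\hat s)$. Convexity gives $f(x+\hat s)\le f(x)-t(f(x)-f_\star)$, and \eqref{eq:taylor} yields (T1). The left-hand side of (T2) equals $f(x+s)-m_x(s)$. Since $\|s\|\le\theta\Delta$, it is at most $\frac12L_\nu(\theta\Delta)^{2+\nu}$.
\end{proof}

\begin{theorem}[Universality in the norm of Variant~I]\label{thm:basic}
Let Assumption~\ref{ass} hold with $q<2+\nu$.
\begin{itemize}
\item[(i)] Let $0<\varepsilon\le F_0$ and $\Phi=\varepsilon$. If
\[
 K\ge\bigl((800\kappa)^{2+\nu}V/\varepsilon\bigr)^{q/(2+\nu-q)},
\]
then $F_K\le\varepsilon$ with probability at least $3/4$.
\item[(ii)] Let $q=2$ and $0<\Phi\le E$. If $K\ge K_0$, then with probability at least $3/4$,
\[
 F_K\le C\kappa^{2+\nu}P^{1+\nu/2}\,V K^{-(1+\nu)}.
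\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is Theorem~\ref{thm:abstract} with $\Gamma=1$ and $\chi=1700\kappa\sqrt P$, because $e^{-K/64}F_0\le CVK^{-2}$.

For (i), we have $P=V/\varepsilon$ and $K\ge K_0\ge800^4P^2$. Hence $e^{-K/64}F_0\le\varepsilon$. Put $\gamma=(2+\nu)/q-1\in(0,\nu/2]$, so that $(800\kappa)^{2+\nu}P\le K^\gamma$. Then
\[
 \frac B\varepsilon=100(1700\kappa)^{2+\nu}P^{2+\nu/2}K^{\nu/2-\gamma}
 \le\bigl((800\kappa)^{2+\nu}P\bigr)^{2+\nu/2}K^{\nu/2-\gamma}
 \le K^{\nu+\nu^2/4}.
\]
Therefore $B(200/K)^{1+\nu}\le200^2K^{-3/4}\varepsilon\le\varepsilon$, and Theorem~\ref{thm:abstract} applies.
\end{proof}

\begin{remark}
The horizon need not be known. Run the method with $\Phi=\varepsilon$ and $K=1,2,4,\dots$, each time from the last iterate. Assumption~\ref{ass} remains valid with the same constants. The cost doubles from run to run, and every run with $K\ge K_0$ fails with conditional probability at most $1/4$. So the accuracy $\varepsilon$ is reached after $\mathcal O(K_0)$ iterations in expectation. The only inputs are $x_0$ and $\varepsilon$.
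\end{remark}

\section{Analysis of the accelerated trust-region step}

Variant~II combines the acceleration of \cite{MS}, in the ball-step form of \cite{CJJ}, with the gap reduction of bundle-level methods \cite{Lan}. The point of the next lemma is that the error of the whole routine can be charged to two directions.

\begin{lemma}\label{lem:gain2}
Variant~II has gain $\Gamma=N^\sigma$.
\end{lemma}

\begin{proof}
Consider a ball step \eqref{eq:ball}. Its optimality conditions give $g=-\lambda Ws+e$ with $\lambda\ge0$ and $\lambda(r-\|s\|_W)=0$. Hence $\|g\|_W^*\le\lambda r+\|e\|_W^*$ and $\langle g,s\rangle\le-\lambda r^2+r\|e\|_W^*$. It follows that
\begin{equation}\label{eq:kkt}
 \ell_{y^+}(y)=f(y^+)-\langle g,s\rangle\ge f(y^+)+r\|g\|_W^*-2r\|e\|_W^* .
\end{equation}

\emph{Proof of (T1).}
We show that $\underline f$ is always a lower bound for $f$ on the ball $\{x':\|x'-x\|_W\le\Delta\}$. After phase $0$ this holds because $\ell_u\le f$. Suppose that phase $j$ ends with $M_j$ cut steps, and that some $x'$ in the ball has $f(x')<l$ for every recorded $l$. At each cut step,
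\[
 \langle g,v-x'\rangle=\ell_{y^+}(v)-\ell_{y^+}(x')>\ell_{y^+}(v)-l=\tau_j\|g\|_W^* .
\]
The update of $v$ therefore reduces $\|v-x'\|_W^2$ by more than $\tau_j^2$. This quantity starts at no more than $\Delta^2=M_j\tau_j^2$, so it would become negative. This proves the claim. Applying it to $x'=x+t(x_\star-x)$ gives $p\ge t(f(x)-f_\star)$. In particular, $p>0$.

\emph{Proof of (T2).}
Let $S$ be the largest value of $\|e\|_W^*/r_j^2$ over all ball steps. Let $G_j$ be the value of $\max\{0,f(u)-\underline f\}$ after phase $j$. By \eqref{eq:kkt}, $G_0\le2\tau_0r_0^2S$. We claim that
\begin{equation}\label{eq:gap}
 G_j\le\tfrac12G_{j-1}+2\tau_jr_j^2S\qquad(j\ge1).
\end{equation}
If phase $j$ has $M_j$ descent steps, then $f(u)$ decreases by at least $G_{j-1}/2$, and \eqref{eq:gap} holds. Otherwise consider any cut step. Since $\ell_{y^+}$ is affine and lies below $f$,
\[
 M_j\ell_{y^+}(y)\le(M_j-1)f(u)+\ell_{y^+}(v).
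\]
We combine this with \eqref{eq:kkt}, with $M_jr_j=\tau_j$, and with $f(y^+)>f(u)-G_{j-1}/(2M_j)$. The result is
\[
 l\ge f(u)-\tfrac12G_{j-1}-2\tau_j\|e\|_W^* .
\]
As $f(u)$ does not increase during the phase, \eqref{eq:gap} follows.

Let $j_\ast=4\log_2N$. We have $\tau_jr_j^2=\Delta^3M_j^{-7/2}\le\Delta^32^{-7j/8}$. Thus \eqref{eq:gap} gives
\[
 G_{j_\ast}\le2S\Delta^3\sum_{j=0}^{j_\ast}2^{j-j_\ast}2^{-7j/8}
 \le\frac{2S\Delta^3N^{-7/2}}{1-2^{-1/8}}\le25S\Delta^3N^{-7/2}.
\]
The ball step that attains $S$, say in phase $j$, supplies the probes $s$ and $W^{-1}e$. By \eqref{eq:taylor} and the hypothesis of (T2),
\[
 (\|e\|_W^*)^2=\langle e,W^{-1}e\rangle\le L_\nu(\theta r_j)^{1+\nu}\,\theta\|e\|_W^* .
\]
Since $r_j\ge\Delta N^{-3/2}$ and $\nu\le1$, this gives $S\le L_\nu\theta^{2+\nu}(\Delta N^{-3/2})^{\nu-1}$. Consequently,
\[
 p-(f(x)-f(x^+))=f(u)-\underline f\le G_{j_\ast}\le25L_\nu(\theta\Delta)^{2+\nu}N^{-\sigma}.\qedhere
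\]
\end{proof}

\begin{theorem}[Recovering the Euclidean rates]\label{thm:acc}
Let Assumption~\ref{ass} hold with $q<2+\nu$, and let $0<\Phi\le E$.
\begin{itemize}
\item[(i)] Fix $K\ge K_0$. Run Variant~II with $N=2^i$ for $i=0,1,\dots$, each time from the last iterate. Let $F^{(i)}$ be the function gap after run $i$, and put $T_i=K2^i$. Runs $0,\dots,i$ make $\mathcal O(T_i)$ queries. For each $i\ge3\log K$, with probability at least $3/4$,
\[
 F^{(i)}\le C\,(K\chi^2)^{1+\nu/2}\,V\,T_i^{-(4+3\nu)/2}.
\]
Thus $\mathcal O(\varepsilon^{-2/(4+3\nu)})$ queries suffice as $\varepsilon\downarrow0$.
\item[(ii)] Suppose that the norm comes from an inner product, and let $0<\varepsilon\le F_0$. There are $K$ and $N$, depending only on $\nu$, $P$ and $V/\varepsilon$, such that one run of Variant~II reaches the accuracy $\varepsilon$ with probability at least $3/4$, using at most
\[
 C\,(V/\varepsilon)^{1/(1+\nu)}+C_\nu P^{1+2/\nu}
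\]
queries. Here $C_\nu$ depends only on $\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $i\ge-1$, put $\varepsilon_i=100V\chi^{2+\nu}(200/K)^{1+\nu}2^{-i\sigma}$ and $Y_i=(F^{(i)}/\varepsilon_i)^{1/\sigma}$, where $F^{(-1)}=F_0$. Then $Y_{-1}\le K$. By monotonicity, $Y_i\le2Y_{i-1}$ always. By Theorem~\ref{thm:abstract} and Lemma~\ref{lem:gain2}, with conditional probability at least $3/4$,
\[
 Y_i\le\max\{1,2e^{-K/(64\sigma)}Y_{i-1}\}\le1+\tfrac16Y_{i-1}.
\]
Hence $\mathbb EY_i\le1+\frac23\mathbb EY_{i-1}$. It follows that $\mathbb EY_i\le3+(2/3)^iK\le4$ for $i\ge3\log K$. By Markov's inequality, $F^{(i)}\le16^\sigma\varepsilon_i$ with probability at least $3/4$. This is the claim, since $\sigma-(1+\nu)=1+\nu/2$.

(ii) Take $K=\lceil\max\{K_0,64\log(V/\varepsilon)\}\rceil$. Let $N$ be the smallest power of two with $B(200/K)^{1+\nu}\le\varepsilon$. Theorem~\ref{thm:abstract} gives the accuracy. Put $a=(2+\nu)/(4+3\nu)$, so that $1/\sigma=(1-a)\alpha$. By the weighted arithmetic--geometric mean inequality,
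\[
 KN\le K+C(K\chi^2)^a(V/\varepsilon)^{(1-a)\alpha}\le C\bigl(KP+(V/\varepsilon)^\alpha\bigr).
\]
Finally, $K_0P\le C_\nu P^{1+2/\nu}$ and $P\log(V/\varepsilon)\le P^2+C(V/\varepsilon)^{\alpha}$.
\end{proof}

For inner products, Proposition~\ref{prop:det} makes part (i) deterministic. The additional cost is $\mathcal O(K^3)$ queries per run, which does not affect the rate as $\varepsilon\downarrow0$.

\section{Matching lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,C,m_0>0$ with the following property. Let $\nu\in[0,1]$, let $m\ge m_0$ and $n\ge40m^{20}$ be integers, and let $x_0=0$. Consider any randomized method that makes at most $cm$ queries.
\begin{itemize}
\item[(i)] Let $2\le q\le2+\nu$ and $\varepsilon>0$. There is a function satisfying Assumption~\ref{ass} with $\kappa=1$, $E=F_0\in[4\varepsilon,32\varepsilon]$ and
\[
 V/\varepsilon\le Cm^{(2+\nu-q)/q},
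\]
on which the output $x$ has $f(x)-f_\star>\varepsilon$ with probability at least $3/4$. For $q=2$, the norm comes from an inner product.
\item[(ii)] There are an inner-product norm and a function satisfying A1) with $L_\nu\le C$ and $F_0\le4$, on which the output $x$ has $f(x)>f(x_0)$ or $\|\nabla f(x)\|_*\ge\frac14$ with probability at least $3/4$. Here $\|\cdot\|_*$ is the dual norm.
\end{itemize}
\end{theorem}

The construction is a randomly rotated chain, as in \cite{ASS,WS,CDHS}. The difference is that we choose the norm after the rotation and adapt it to the chain.

In this section, $|\cdot|$ is the standard Euclidean norm, $|\cdot|_r$ is the $\ell_r$ norm on $\mathbb R^m$, and $\beta=2+\nu$. Let $a_1,\dots,a_m\in\mathbb R^n$ be orthonormal, let $a_{m+1}=0$, and put
\[
 u_i(x)=\langle a_i-a_{i+1},x\rangle,\qquad \delta=m^{-9},\qquad \varrho(x)=\sqrt{1+\delta^2|x|^2}.
\]
Let $\psi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\psi''(r)=\min\{r,r^\nu,m\}$ for $r>0$. Define
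\begin{equation}\label{eq:hard}
 f(x)=\frac{|x|^2}{2m^2}-\langle a_1,x\rangle+\sum_{i=1}^m\psi\bigl(|u_i(x)|-\varrho(x)\bigr).
\end{equation}
Throughout, $m\ge m_0$ with $m_0$ sufficiently large.

\begin{lemma}[Smoothness]\label{lem:smooth}
The function \eqref{eq:hard} is strongly convex. It satisfies A1) with $L_\nu\le C$ for every norm such that
\begin{equation}\label{eq:dom}
 |u(h)|_\beta+m^{-2}|h|\le2\|h\|\qquad\text{for all }h .
\end{equation}
\end{lemma}

\begin{proof}
On $[0,\infty)$, the function $\psi''$ is concave and nondecreasing and vanishes at $0$. Hence $|\psi''(r)-\psi''(r')|\le\min\{|r-r'|,|r-r'|^\nu\}$ for all real $r,r'$. The $i$th summand in \eqref{eq:hard} equals $\sum_\pm\psi(r_i^\pm)$, where $r_i^\pm=\pm u_i-\varrho$. The Hessian of $\psi(r_i^\pm)$ is
\[
 \psi''(r_i^\pm)\,\nabla r_i^\pm\otimes\nabla r_i^\pm-\psi'(r_i^\pm)\nabla^2\varrho .
\]
We have $|\nabla\varrho|\le\delta$, $|\nabla^2\varrho|\le\delta^2/\varrho$ and $|\nabla^3\varrho|\le C\delta^3/\varrho^2$. Also $|\nabla r_i^\pm|\le2$, $0\le\psi''\le m$ and $0\le\psi'(r_i^\pm)\le2m|x|\le2m\varrho/\delta$. Therefore
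\[
 \langle\nabla^2f(x)h,h'\rangle=m^{-2}\langle h,h'\rangle+\sum_{i,\pm}\psi''(r_i^\pm(x))\,u_i(h)u_i(h')+\langle Z(x)h,h'\rangle,
\]
where the Euclidean operator norm of $Z$ and its Euclidean Lipschitz constant are at most $Cm^2\delta=Cm^{-7}$. This proves strong convexity. It also gives $|Z(x)-Z(y)|\le Cm^{-7}|x-y|^\nu$. Since $|\cdot|\le2m^2\|\cdot\|$, the term $Z$ contributes at most $C$ to $L_\nu$.

By H\"older's inequality, the middle term changes between $x$ and $y$ by at most
\[
 2\sum_i\bigl(|u_i(x-y)|+\delta|x-y|\bigr)^\nu|u_i(h)||u_i(h')|
 \le2\bigl(|u(x-y)|_\beta+m\delta|x-y|\bigr)^\nu|u(h)|_\beta|u(h')|_\beta .
\]
By \eqref{eq:dom}, this is at most $C\|x-y\|^\nu\|h\|\|h'\|$.
\end{proof}

\begin{lemma}[One new direction per query]\label{lem:chain}
For every randomized method that makes $k<m$ queries, there is an orthonormal family $(a_i)$ such that, with probability at least $3/4$, its output $x$ on \eqref{eq:hard} satisfies
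\begin{equation}\label{eq:hidden}
 |\langle a_i,x\rangle|<\varrho(x)/2\qquad\text{for all }i>k .
\end{equation}
\end{lemma}

\begin{proof}
Draw the family uniformly at random, and treat the output as query number $k+1$. Let $f_j$ be \eqref{eq:hard} with the sum restricted to $i<j$. It depends only on $a_1,\dots,a_j$. Consider the auxiliary run in which query $j$ is answered with $f_j$.

In this run, line number $j$ lies in a linear subspace of dimension at most two. This subspace is determined by $a_1,\dots,a_{j-1}$ and the random seed. Let $\Pi_j$ be the orthogonal projection onto it. Conditionally on these data, each $a_i$ with $j\le i\le m$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. Hence $\mathbb E|\Pi_ja_i|^2\le2/(n-m)$. By Markov's inequality and a union bound, $|\Pi_ja_i|\le\delta/2$ holds for all $j\le k+1$ and $i\ge j$, except with probability at most $8m^{20}/(n-m)\le1/4$.

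On this event, $|\langle a_i,x\rangle|\le\delta|x|/2<\varrho(x)/2$ for all $x$ on line $j$ and all $i\ge j$. So $f=f_j$ in a neighborhood of that line. By induction on $j$, the true run equals the auxiliary run, and \eqref{eq:hidden} holds. Averaging over the family gives a fixed family with the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We multiply $f$ by a constant at the end. The constant does not depend on $(a_i)$, so this does not affect Lemma~\ref{lem:chain}. Let $k=\lfloor cm\rfloor$ and take the family given by that lemma.

\emph{Step 1: the sublevel set.}
The point $d=\sum_i(m+1-i)a_i$ has $u_i(d)=1$ for all $i$, and $|d|^2\le m^3$. Thus $f(0)=0$ and $f_\star\le f(d)\le-m/2$.

Let $f(x)\le0$. Then $|x|\le2m^2$, and so $1\le\varrho(x)\le2$. Put
\[
 \zeta_i=\psi(|u_i(x)|-\varrho(x))-u_i(x)+4 .
\]
Since $\psi'(3/2)\ge1$, we have $\psi(r)\ge r-3/2$, and hence $\zeta_i\ge0$. For every $j\le m$, the identity $\langle a_1,x\rangle=\sum_{i\le j}u_i(x)+\langle a_{j+1},x\rangle$ gives
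\begin{equation}\label{eq:level}
 0\ge f(x)\ge\frac{|x|^2}{2m^2}+\sum_{i\le j}\zeta_i-4j-\langle a_{j+1},x\rangle .
\end{equation}
With $j=m$ we obtain $m/2\le F_0\le4m$, $|x|^2\le8m^3$ and $\sum_i\zeta_i\le4m$.

Since $\psi(r)\ge(r-1)^2/2$ for $r\ge1$, we have $u_i(x)^2\le C(1+\zeta_i)$. In particular, $|u_i(x)|\le m$. On $[1,m]$, the ratio $\psi(r)/r^\beta$ is bounded below by a positive absolute constant. Also $\psi'(r)\le r^{1+\nu}$ for $r\ge0$. Consequently,
\begin{equation}\label{eq:zeta}
 |u_i(x)|^\beta+\psi'(|u_i(x)|-\varrho(x))\le C(1+\zeta_i).
\end{equation}

\emph{Step 2: proof of (i).}
Define the norm by
\[
 \|h\|^q=\sum_i|u_i(h)|^q+(m^{-2}|h|)^q .
\]
Every seminorm induced by a positive semidefinite quadratic form satisfies \eqref{eq:uc} with $\kappa=1$. Summing these inequalities shows that $\|\cdot\|$ is $(q,1)$-convex. For $q=2$ it comes from an inner product. Since $q\le\beta$, it satisfies \eqref{eq:dom}, so $L_\nu\le C$.

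By Step~1 and \eqref{eq:zeta}, every $x$ with $f(x)\le0$ has $\|x\|^q\le Cm$. Hence $D\le Cm^{1/q}$ and $V\le Cm^{\beta/q}$.

Let the output $x$ satisfy \eqref{eq:hidden}. Either $f(x)>0$, or \eqref{eq:level} with $j=k$ gives $f(x)\ge-4k-1\ge-m/4$, provided $c$ is small. In both cases $f(x)-f_\star\ge m/4$. Multiplying $f$ by $8\varepsilon/m$ proves (i).

\emph{Step 3: proof of (ii).}
Let $\bar u(h)$ be the mean of the $u_i(h)$, and define instead
\[
 \|h\|^2=\sum_i(u_i(h)-\bar u(h))^2+m^{2/\beta}\bar u(h)^2+m^{-4}|h|^2 .
\]
Since $|u|_\beta\le|u-\bar u\mathbf 1|_2+m^{1/\beta}|\bar u|$, this norm satisfies \eqref{eq:dom}. Moreover, $\|d\|\le2m^{1/\beta}$.

Let the output satisfy \eqref{eq:hidden} and $f(x)\le0$. The summands of \eqref{eq:hard} with $i>k$ vanish near $x$. By \eqref{eq:level}, $|x|^2\le2m^2(4k+1)$ and $\sum_{i\le k}\zeta_i\le4k+1$. Using \eqref{eq:zeta} and $|\langle\nabla\varrho(x),d\rangle|\le1$, we obtain
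\[
 \langle\nabla f(x),d\rangle\le\frac{|x||d|}{m^2}-m+2\sum_{i\le k}\psi'(|u_i(x)|-\varrho(x))
 \le\sqrt{2(4k+1)m}-m+C(k+1)\le-\frac m2,
\]
provided $c$ is small. Now divide $f$ by $m$ and the norm by $m^{1/\beta}$. This leaves $L_\nu$ unchanged and gives $F_0\le4$ and $\|\nabla f(x)\|_*\ge1/4$.
\end{proof}

\begin{corollary}[The exact price of an unknown norm]\label{cor:exact}
Fix $\nu\in[0,1]$, $q\ge2$ and $\kappa\ge1$. Let $\mathcal N(\Lambda)$ be the least number of queries with which, in every dimension, some method finds an $\varepsilon$-approximate minimizer with probability at least $1/2$ for all functions that satisfy Assumption~\ref{ass} with $V/\varepsilon\le\Lambda$. For large $\Lambda$,
\[
 \mathcal N(\Lambda)=\Theta\bigl(\Lambda^{q/(2+\nu-q)}\bigr)\quad\text{if }q<2+\nu,
 \qquad
 \mathcal N(\Lambda)=\infty\quad\text{if }q\ge2+\nu .
\]
The constants depend only on $\nu$, $q$ and $\kappa$. For $q=2$, the statement remains true if only inner-product norms are admitted.
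\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:basic}(i); if $F_0\le\varepsilon$, the starting point already suffices. If $q<2+\nu$, apply Theorem~\ref{thm:lower}(i) with the largest $m$ such that $Cm^{(2+\nu-q)/q}\le\Lambda$. If $q\ge2+\nu$, apply it with the exponent $2+\nu$ and arbitrary $m$. The resulting norm is $(2+\nu,1)$-convex, hence $(q,\kappa)$-convex.
\end{proof}

\begin{remark}
Every inner product becomes the standard one after a linear change of variables. For affine-invariant methods, the lower bound $\Omega((V/\varepsilon)^{2/\nu})$ therefore holds already in the standard Euclidean norm. This covers Newton's method with any affine-invariant step-size rule or acceleration. On the same class, the Euclidean trust-region method needs only $\mathcal O((V/\varepsilon)^{1/(1+\nu)})$ iterations \cite{Sir}. Since the hard functions have $F_0=\Theta(\varepsilon)$, the additive term in Theorem~\ref{thm:acc}(ii) cannot be smaller than a multiple of $P^{2/\nu}$.
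\end{remark}

\section{Conclusion and outlook}

In the convex regime, a trust-region method can adapt to the norm as well as to the H\"older parameters. This is possible precisely when the order of smoothness $2+\nu$ exceeds the convexity exponent $q$. The worst-case cost is then \eqref{eq:main}, and the basic ratio-test method attains it. For a fixed initial gap, the Euclidean rates return as the accuracy increases.

Three questions remain. The first is the exact joint dependence of the complexity on $V/F_0$ and $V/\varepsilon$. The second is whether randomness helps: for inner products, our results place the deterministic exponent between $2/\nu$ and $6/\nu$. The third is whether the walking norm is useful in computations on badly scaled problems.

\begin{thebibliography}{99}\small
\bibitem{ABI} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
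\bibitem{ASS} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178, 2019.
\bibitem{dGJ} A. d'Aspremont, C. Guzm\'an, M. Jaggi. Optimal affine-invariant smooth minimization algorithms. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{BCL} K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CHJJS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.
\bibitem{CJJ} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{CGT} A. R. Conn, N. I. M. Gould, Ph. L. Toint. \emph{Trust-Region Methods}. SIAM, 2000.
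\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler. \emph{Smoothness and Renormings in Banach Spaces}. Longman, 1993.
\bibitem{DMN} N. Doikov, K. Mishchenko, Yu. Nesterov. Super-universal regularized Newton method. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{DoN} N. Doikov, Yu. Nesterov. Affine-invariant contracting-point methods for convex optimization. \emph{Math. Program.} 198, 2023.
\bibitem{DvN} P. Dvurechensky, Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022.
\bibitem{GN17} G. N. Grapiglia, Yu. Nesterov. Regularized Newton methods for minimizing functions with H\"older continuous Hessians. \emph{SIAM J. Optim.} 27, 2017.
\bibitem{GN20} G. N. Grapiglia, Yu. Nesterov. Tensor methods for minimizing convex functions with H\"older continuous higher-order derivatives. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{HAT} S. Hanzely, F. Abdukhakimov, M. Tak\'a\v c. Newton method revisited: global convergence rates up to $\mathcal O(k^{-3})$ for stepsize schedules and linesearch procedures. arXiv:2405.18926.
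\bibitem{HKP} S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richt\'arik, M. Tak\'a\v c. A damped Newton method achieves global $\mathcal O(1/k^2)$ and local quadratic convergence rate. \emph{NeurIPS}, 2022.
\bibitem{Hu} W. Hu, P. Xie, Y.-X. Yuan, L. Zhang. MATRO: metric-aware trust-region optimization with fully quadratic models. arXiv:2605.30845.
\bibitem{JT} F. Jarre, Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. \emph{Math. Program.} 158, 2016.
\bibitem{KSJ} S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
\bibitem{Kur} J. Kurzweil. On approximation in real Banach spaces. \emph{Studia Math.} 14, 1954.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.} 149, 2015.
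\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{More} J. J. Mor\'e. The Levenberg--Marquardt algorithm: implementation and theory. In \emph{Numerical Analysis}, Lecture Notes in Math. 630, Springer, 1978.
\bibitem{NN} Yu. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{NP} Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\bibitem{Pis} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20, 1975.
\bibitem{Sir} C. Sirotenko. On the universality of simple trust-region algorithms. arXiv:2607.19647.
\bibitem{WS} B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594.
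\end{thebibliography}

\end{document}
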